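\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\KL}{\mathrm{KL}}

\title{An Asymptotically Optimal Multi-Armed Bandit Algorithm\\ for Unknown Exponential Families with Unequal Dispersions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
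\maketitle

\begin{abstract}
Hyperparameter configurations differ in the variability of their losses as well as in the mean. \citet{huang2020} modelled this by a bandit whose arms belong to an unknown exponential dispersion family, each with its own dispersion. They stated a logarithmic regret bound for it, which a Gaussian example shows to be unattainable. In this paper we determine the optimal constant. We propose a policy called Fractional Sub-Sampling (FSS), which is given neither the family nor the dispersions. It attains the Burnetas--Katehakis lower bound, which applies even to policies that know the family. This holds for every family of nonnegative losses, every discrete family and the normal family. In general, the only requirement is that the laws converge, possibly to infinity, when the dispersion tends to infinity. We also prove that this requirement cannot be dropped: without it, no single policy has logarithmic regret on all instances whose lower bound is finite.
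\end{abstract}

\section{Introduction}\label{sec:intro}

The evaluation step of hyperparameter optimization is often treated as a multi-armed bandit problem. An arm is a configuration, and an observation is the validation loss of one training run. The law of this loss is rarely known, and some configurations are much less stable than others. One therefore wants a policy that needs no parametric description of the losses and tolerates different noise levels.

For this purpose, \citet{huang2020} studied losses with densities $\exp\{(\theta_k y-g(\theta_k))/\phi_k\}h(y,\phi_k)$. The policy knows neither the functions $g,h$ nor the parameters $\theta_k,\phi_k$. Let $\mu_k$ be the mean loss of arm $k$, and let a star mark the best arm. Their Theorem~1 states that the regret of their Sub-Sampling (SS) policy satisfies
\begin{equation}\label{eq:source}
\limsup_{N\to\infty}\frac{R_N}{\log N}\le\sum_{k:\mu_k>\mu_*}\frac{(\mu_k-\mu_*)\,\phi_*}{d_k},
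\qquad d_k=(\theta_k-\theta_*)\mu_k-g(\theta_k)+g(\theta_*).
\end{equation}
With a common dispersion, this is the optimal bound of \citet{chan2020}. With unequal dispersions, it was offered as a nearly optimal bound. In that generality it is in fact false, for SS and for every other policy (Proposition~\ref{prop:source}). The question behind it remains: can one comparison rule serve all these families, and can it be exactly optimal?

In this paper we answer both parts. We propose Fractional Sub-Sampling (FSS) and prove that
\begin{equation}\label{eq:ours}
\lim_{N\to\infty}\frac{R_N}{\log N}=\sum_{k:\mu_k>\mu_*}\frac{\mu_k-\mu_*}{\inf_{\phi}\KL(P_{\theta_k,\phi_k},P_{\theta_*,\phi})},
\end{equation}
where $P_{\theta,\phi}$ is the law with parameters $(\theta,\phi)$. The right side is the lower bound for policies that know $g$ and $h$, so ignorance of the family costs nothing to first order. The result needs no densities and no bounds on the parameters, and it allows several best arms. It holds under one condition, which we call tameness (Theorem~\ref{thm:main}). The condition is automatic when losses are nonnegative (Corollary~\ref{cor:examples}). If it is removed, even the order $\log N$ is out of reach of any single policy (Theorem~\ref{thm:wild}).

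The idea is as follows. The laws $P_{\theta_*,\phi}$ in \eqref{eq:ours} are the laws of the average of $t$ observations of the best arm, where $t=\phi_*/\phi$ need not be an integer. They can be recovered from the many observations of that arm by raising its empirical characteristic function to the power $t$. Another arm is set aside once its own observations are incompatible with all these fractional averages.

\section{Related Work}\label{sec:related}

This section reviews the closest results and the sources of our tools.

\subsection{Sub-Sampling}

\citet{baransi2014} introduced the comparison of two arms through sub-samples of equal size. \citet{chan2020} proved that his subsample-mean comparison, on which SS is based, attains the bound of \citet{lai1985} in every one-parameter exponential family without knowing the family. \citet{baudry2020} and \citet{baudry2021} obtained the same guarantee with other sub-sampling schemes, and the former also gave a logarithmic bound under a balance condition on the arms. These optimality results require a common dispersion.

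For normal arms with unknown and unequal variances, \citet{chan2020} designed a second policy based on $t$-statistics and proved it optimal. This is the closest result to ours, but it is specific to the normal family. We know of no earlier policy that is optimal under unequal dispersions when the family is unknown.

\subsection{Optimal Policies for a Known Family}

\citet{burnetas1996} extended the lower bound to families with several parameters. For normal arms with unknown variances it was attained by \citet{honda2014} and \citet{cowan2018}. \citet{baudry2023} analysed this and several other models in a common framework, with a divergence chosen for each model.

Recently, \citet{ramdas2026} characterized the known classes $\mathcal L$ for which one policy attains the bound throughout the product model $\mathcal L^K$. The criterion is the existence of a two-arm asymptotic e-process with optimal growth. He also constructed a class with positive information numbers and no optimal policy. Our model is not a product, because the arms share the unknown function $g$. Enlarging it to a product would admit all nondegenerate bounded laws, for which logarithmic regret is impossible. Slightly super-logarithmic regret is possible for such large classes \citep{ashutosh2021,gupta2026}, and FSS contains a safeguard of that kind.

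\subsection{Tools from Statistics and Probability}

The convolution structure of dispersion families is classical \citep{jorgensen1987}. Logarithms of empirical characteristic functions are used in decompounding \citep{vanes2007}. Our test is in the tradition of the universal tests of \citet{hoeffding1965} and \citet{zeitouni1991}, and it uses the variational formula of \citet{donsker1975}. The rule for choosing the leader follows \citet{lai1985}. Our counterexample draws on two classical ideas, both described by \citet{sato1999}. One is Doeblin's superposition of widely separated scales. The other is the Rubin--Tucker phenomenon that a L\'evy process can be singular at small times and absolutely continuous later.

\section{Multi-Armed Bandit Problem with Unequal Dispersions}\label{sec:mab}

This section fixes the notation and computes the lower bound.

Let $\Theta$ be an open interval and let $g:\Theta\to\R$ be non-affine. Let $\Phi$ be the set of all $\phi>0$ for which some measure $H_\phi$ on $\R$ makes
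\begin{equation}\label{eq:family}
P_{\theta,\phi}(dy)=\exp\Big\{\frac{\theta y-g(\theta)}{\phi}\Big\}H_\phi(dy)
\end{equation}
a probability law for every $\theta\in\Theta$. When $\Phi\ne\varnothing$, we call $\{P_{\theta,\phi}:\theta\in\Theta,\phi\in\Phi\}$ an exponential dispersion family, or simply a \emph{family}. We have
\begin{equation}\label{eq:mgf}
\log\int e^{sy}P_{\theta,\phi}(dy)=\frac{g(\theta+\phi s)-g(\theta)}{\phi}\qquad\text{for }\theta+\phi s\in\Theta.
\end{equation}
Hence $g$ is analytic, the mean is $g'(\theta)$, and the variance is $\phi g''(\theta)>0$. The average of $j$ independent draws from $P_{\theta,\phi}$ has law $P_{\theta,\phi/j}$.

An \emph{instance} consists of $K\ge2$ laws $P_k=P_{\theta_k,\phi_k}$ from one family. As in Section~3 of \citet{huang2020}, arm $k$ yields i.i.d.\ losses $Y^{(k)}_1,Y^{(k)}_2,\ldots$ with law $P_k$, independently of the other arms. Write $\bar Y^{(k)}_{1:m}$ for the average of the first $m$ losses. Put $\mu_k=g'(\theta_k)$, $\theta_*=\min_k\theta_k$, $\mu_*=g'(\theta_*)$ and $\Delta_k=\mu_k-\mu_*$. Arm $k$ is \emph{optimal} if $\Delta_k=0$ and \emph{inferior} otherwise. If $N_k$ of the first $N$ evaluations go to arm $k$, the regret of the policy $\pi$ is
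\[
R_N(\pi)=\sum_k\Delta_k\,\E N_k .
\]

A policy is \emph{uniformly good} on a family if $R_N(\pi)=o(N^\varepsilon)$ for every $\varepsilon>0$ and every instance from that family. For such a policy, every inferior arm satisfies
\begin{equation}\label{eq:bk}
\liminf_{N\to\infty}\frac{\E N_k}{\log N}\ge\frac1{D_k},\qquad
D_k=\inf\{\KL(P_k,P_{\theta,\phi}):\theta<\theta_*,\ \phi\in\Phi\}.
\end{equation}
This is the bound of \citet{burnetas1996}; see \citet[Theorem~1]{garivier2019} for arbitrary models.

Integrating $\log(dP_{\theta_k,\phi}/dP_{\theta,\phi})$ against $P_k$ gives
\[
\KL(P_k,P_{\theta,\phi})=\KL(P_k,P_{\theta_k,\phi})+\frac{(\theta_k-\theta)\mu_k-g(\theta_k)+g(\theta)}{\phi}.
\]
The last term is positive, continuous and decreasing in $\theta<\theta_k$. Therefore, with $d_k>0$ as in \eqref{eq:source},
\begin{equation}\label{eq:D}
D_k=\inf_{\phi\in\Phi}\KL(P_k,P_{\theta_*,\phi}),\qquad
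\KL(P_k,P_{\theta_*,\phi})=\KL(P_k,P_{\theta_k,\phi})+\frac{d_k}{\phi}.
\end{equation}
In particular $D_k\le d_k/\phi_k$, and $D_k$ does not depend on the dispersion of any optimal arm.

\section{Proposed Fractional Sub-Sampling}\label{sec:fss}

In this section we define the policy. It works in rounds, and in each round every other arm is compared with a leader. We write $\chi_Q$ for the characteristic function of a law $Q$.

The leader's observations $y_1,\ldots,y_n$ are first turned into a set of candidate laws. Let $\hat\chi(v)=n^{-1}\sum_{j}e^{\ii vy_j}$. Let $V$ be the largest number in $[0,n]$ such that $|\hat\chi|\ge n^{-1/6}$ on $[0,V]$. Let $\hat\psi$ be the continuous logarithm of $\hat\chi$ on $[0,V]$ with $\hat\psi(0)=0$, and put $L_n=(\log(n+2))^{1/3}$. The \emph{candidate set} $\cQ(y_{1:n})$ consists of the laws $Q$ on $\R$ such that
\begin{equation}\label{eq:cand}
\sup_{0\le v\le V}\big|\chi_Q(tv)-e^{t\hat\psi(v)}\big|<3t\,n^{-1/6}\qquad\text{for some }t\in[1/L_n,L_n].
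\end{equation}
For integer $t$, the left side vanishes when $Q$ is the law of the mean of a sub-sample of size $t$ drawn with replacement. In particular, the set is never empty.

Next, fix an enumeration $f_1,f_2,\ldots$ of the continuous, compactly supported, piecewise linear functions on $\R$ with rational knots and rational values at the knots. Suppose that arm $k$ has $n_k$ observations and the leader $\zeta$ has $n_\zeta$. The evidence against arm $k$ is
\begin{equation}\label{eq:stat}
T_k=\inf_{Q\in\cQ(Y^{(\zeta)}_{1:n_\zeta})}\ \max_{i\le n_k}\Big\{\sum_{j=1}^{n_k}f_i(Y^{(k)}_j)-n_k\log\int e^{f_i}dQ\Big\}.
\end{equation}
Since the inequality in \eqref{eq:cand} is strict, the infimum is unchanged if $t$ is rational and $Q$ has finitely many rational atoms with rational weights. Thus $T_k$ is measurable.

Finally, let $q_r=2\log\log(r+2)$ and $\beta_r=\log r+q_r$. After $r$ rounds, an arm $k\ne\zeta$ is \emph{dismissed} if
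\begin{equation}\label{eq:dismiss}
\text{(a) }\ \bar Y^{(k)}_{1:n_k}\ge\bar Y^{(\zeta)}_{1:n_\zeta},\qquad\text{and}\qquad
\text{(b) }\ T_k\ge\beta_r\ \text{ or }\ n_k\ge q_r\beta_r .
\end{equation}
A dismissal lasts for one round. The policy is described in Algorithm~\ref{alg:fss}. Every round contains an evaluation, so an arm with $n_k\ge r/K$ always exists.

\begin{algorithm}[ht]
\caption{Fractional Sub-Sampling}\label{alg:fss}
\textbf{Input:} The number of arms $K$.\\
\textbf{Output:} A sequence of arms with their evaluations.
\begin{algorithmic}[1]
\STATE In round $1$, evaluate every arm once.
\FOR{$r=1,2,\ldots$}
\STATE Among the arms with $n_k\ge r/K$, let the leader $\zeta_r$ have the smallest sample mean. Break ties by index.
\STATE In round $r+1$, evaluate $\zeta_r$ once, and evaluate once each other arm that is not dismissed by \eqref{eq:dismiss}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

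\noindent\textbf{FSS vs SS}\\
SS asks whether the leader could have produced a mean as bad as that of arm $k$. This calibrates the comparison to the dispersion of the leader, although arm $k$ may be both better and noisier. FSS asks whether some fractional average of the leader could have produced the whole sample of arm $k$. It never estimates $g$, $\Theta$ or $\Phi$. It also need not test laws whose mean is better than the leader's, because on the event (a) they are less likely than the law with the leader's mean and the same dispersion. The second alternative in (b) is a safeguard for families that are not tame.

\section{Theoretical Results}\label{sec:theory}

In this section we state the optimality of FSS and show that its one hypothesis cannot be removed. The proofs of the theorems and of the corollary are given in the Appendix. Let $\Rb=\R\cup\{\infty\}$ be the one-point compactification of the line.

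\begin{definition}
A family is \emph{tame} if $\Phi$ is bounded, or if $P_{\theta,\phi}$ converges weakly on $\Rb$ as $\phi\to\infty$.
\end{definition}

The choice of $\theta$ does not matter, because $\KL(P_{\theta,\phi},P_{\theta',\phi})=O(1/\phi)$.

\begin{theorem}\label{thm:main}
Let $\hat\pi$ be the FSS policy. On every instance from every tame family, each inferior arm has $D_k>0$ and $\E N_k/\log N\to1/D_k$. Hence
\[
\lim_{N\to\infty}\frac{R_N(\hat\pi)}{\log N}=\sum_{k:\mu_k>\mu_*}\frac{\mu_k-\mu_*}{D_k},
\]
and $\hat\pi$ is asymptotically optimal. On every instance from every family, tame or not, $R_N(\hat\pi)=O(\log N\log\log N)$.
\end{theorem}

\begin{corollary}\label{cor:examples}
FSS is asymptotically optimal, simultaneously, on
\begin{enumerate}
\item[(i)] every family with a member supported on a half-line;
\item[(ii)] every family with a member that has an atom;
\item[(iii)] the normal, normal inverse Gaussian and generalized hyperbolic secant families.
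\end{enumerate}
\end{corollary}

Case (i) covers all families of nonnegative losses. It includes gamma and inverse Gaussian arms with unknown and unequal shapes, the compound Poisson--gamma families, and the scaled binomial, Poisson and negative binomial families.

For normal arms, $\phi_k$ is the variance and $d_k=\Delta_k^2/2$. The infimum in \eqref{eq:D} is attained at $\phi=\phi_k+\Delta_k^2$, which gives $D_k=\frac12\log(1+\Delta_k^2/\phi_k)$. So FSS matches the $t$-statistic policy of \citet{chan2020} without being told that the arms are normal. The same formula settles the status of \eqref{eq:source}.

\begin{proposition}\label{prop:source}
No policy satisfies \eqref{eq:source} on all two-armed normal instances.
\end{proposition}

\begin{proof}
Such a policy would be uniformly good on the normal family. For the arms $N(0,1)$ and $N(1,1)$, the upper bound \eqref{eq:source} equals $2$, whereas the lower bound \eqref{eq:bk} equals $2/\log2>2$.
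\end{proof}

Whenever the constant in \eqref{eq:source} is below ours, no policy that is uniformly good on the family attains it. On the other hand, it exceeds ours by an arbitrarily large factor when $\phi_*$ is large, since $D_k$ does not depend on $\phi_*$. The corollary of \citet{huang2020} for a common dispersion concerns a smaller model and is not affected.

Tameness might look like an artefact of the proof. The next theorem shows that some such condition is needed by every policy, even if one asks only for the order $\log N$ and only where the lower bound is finite.

\begin{theorem}\label{thm:wild}
Let $\pi$ be a two-armed policy, possibly randomized, that is uniformly good on every tame family. Then there are a family with $\Theta=\R$ and $\Phi=(0,\infty)$, and an instance from it with arm $2$ inferior, such that
\[
D_2>0\qquad\text{and}\qquad\limsup_{N\to\infty}\frac{R_N(\pi)}{\log N}=\infty .
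\]
\end{theorem}

\section{Conclusions}

We have shown that one policy attains the Burnetas--Katehakis bound in all tame exponential dispersion families, with the family and the dispersions unknown. The least favourable alternatives are fractional averages of the best arm, so they can be learned from observations that cost no regret. Over all families, no single policy has logarithmic regret, and FSS loses at most a factor $\log\log N$.

The results are asymptotic and concern i.i.d.\ evaluations. For each $t$, the statistic \eqref{eq:stat} is a convex problem over probability laws, and we make no claim about its computational cost or its behaviour at small horizons. An efficient implementation, and its use within Bayesian optimization, are left for future work.

\appendix

\section*{Proof of Theorem \ref{thm:main}}

We first prove three lemmas. The first two identify the limits of fractional averages, and the third describes the candidate set.

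Fix $P=P_{\theta,\phi}$ and write $\chi=\chi_P$. Let $\psi$ be the continuous logarithm of $\chi$, with $\psi(0)=0$, on the largest interval around $0$ where $\chi\ne0$. Choose $v_0>0$ such that $|\chi|\ge1/2$ on $[0,v_0]$. If $\phi/t\in\Phi$, then
\begin{equation}\label{eq:power}
\chi_{P_{\theta,\phi/t}}(tv)=e^{t\psi(v)}
\end{equation}
wherever $\psi$ is defined. Indeed, \eqref{eq:mgf} gives this near $0$, and both sides are real analytic in $v$.

We use two standard facts \citep[Chapter~7]{lukacs1970}. If a characteristic function agrees near $0$ with an analytic function, then the moment generating function is finite near $0$. Moreover, a finite endpoint of the interval on which a moment generating function is finite is a singular point of that function.

\begin{lemma}\label{lem:roots}
Let $Q_j$ be laws on $\R$, and let $t_j>0$ tend to $t\in[0,\infty]$. Suppose that
\[
\sup_{0\le v\le v_0}\big|\chi_{Q_j}(t_jv)-e^{t_j\psi(v)}\big|=o(\min\{1,t_j\}).
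\]
\begin{enumerate}
\item[(i)] If $0<t<\infty$, then $\phi/t\in\Phi$ and $Q_j\to P_{\theta,\phi/t}$ weakly.
\item[(ii)] If $t=\infty$, then $Q_j$ converges weakly to the point mass at $g'(\theta)$.
\item[(iii)] If $t=0$, then $\Phi=(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $|u|<tv_0$ we have $\chi_{Q_j}(u)\to e^{t\psi(u/t)}$. The limit is continuous at $0$, so $(Q_j)$ is tight. Let $Q$ be a limit point and put $\phi'=\phi/t$. By the first fact above,
\[
\int e^{sy}Q(dy)=\exp\{(g(\theta+\phi's)-g(\theta))/\phi'\}
\]
for $s$ near $0$. By the second fact, this extends to all $s$ with $\theta+\phi's\in\Theta$. Then $H_{\phi'}(dy)=e^{-(\theta y-g(\theta))/\phi'}Q(dy)$ is a valid measure in \eqref{eq:family}. Hence $\phi'\in\Phi$ and $Q=P_{\theta,\phi'}$.

(ii) For every $u$, we have $\chi_{Q_j}(u)=e^{t_j\psi(u/t_j)}+o(1)\to e^{\ii ug'(\theta)}$.

(iii) Fix $s>0$ and put $k_j=\lfloor s/t_j\rfloor$. Let $Q_j'$ be the law of $t_j/s$ times the sum of $k_j$ independent draws from $Q_j$. Since $|z^k-w^k|\le k|z-w|$ on the unit disc,
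\[
\chi_{Q_j'}(sv)=\chi_{Q_j}(t_jv)^{k_j}=e^{k_jt_j\psi(v)}+k_j\,o(t_j)\to e^{s\psi(v)}
\]
uniformly on $[0,v_0]$. By (i), $\phi/s\in\Phi$.
\end{proof}

Applying (iii) to members of the family shows that $\Phi$ is either bounded or equal to $(0,\infty)$. In the second case $P$ is infinitely divisible, so it is the law of $Z_1$ for a L\'evy process $Z$. By \eqref{eq:power},
\begin{equation}\label{eq:levy}
X_t:=Z_t/t\ \text{ has law }P_{\theta,\phi/t}\text{ and characteristic function }e^{t\psi(u/t)} .
\end{equation}

The next lemma shows that the limit at infinite dispersion is no harder to reject than the true alternatives.

\begin{lemma}\label{lem:limit}
Let the family be tame and let $k$ be inferior. Then $D_k>0$. If $\Phi=(0,\infty)$ and $Q_\infty$ is the limit of $P_{\theta_*,\phi}$ on $\Rb$ as $\phi\to\infty$, then $\KL(P_k,Q_\infty)\ge D_k$.
\end{lemma}

\begin{proof}
If $\Phi$ is bounded, then $D_k\ge d_k/\sup\Phi>0$ by \eqref{eq:D}. So assume $\Phi=(0,\infty)$. Take $\theta=\theta_*$ in \eqref{eq:levy}, and let $\Pi$ be the L\'evy measure of $Z$.

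\emph{Step 1: $Q_\infty$ is a point mass on $\Rb$ or a Cauchy law.} We may assume $Q_\infty(\R)>0$. Then some interval of length one contains $X_t$ with probability at least $\eta>0$ for all small $t$. So $Z$ has no Gaussian part, since otherwise $X_t$ would have an independent Gaussian summand with variance of order $1/t$.

We use the Kolmogorov--Rogozin inequality \citep{rogozin1961}. It says that if each of $j$ independent variables has probability at most $1-p$ of lying in any given closed unit interval, then their sum has probability at most $C_0/\sqrt{jp}$ of doing so, where $C_0$ is absolute. Suppose $t\,\Pi(|x|>t)\ge j$. Then $X_t$ has $j$ independent summands that are compound Poisson with rate one and jumps outside $[-1,1]$. A unit interval either misses $0$ or misses every single jump, so we may take $p=1/e$. Thus $j\le eC_0^2/\eta^2$ for small $t$. Together with $\int x^2\Pi(dx)<\infty$, this gives a constant $C$ with $\Pi(|x|>t)\le C/t$ for all $t>0$. Consequently
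\[
-\operatorname{Re}\psi(v)\le\int\min\{2,v^2x^2/2\}\,\Pi(dx)=\int_0^{2/|v|}v^2t\,\Pi(|x|>t)\,dt\le2C|v| .
\]

If $\tilde X_t$ is an independent copy of $X_t$, the characteristic function of $X_t-\tilde X_t$ is therefore at least $e^{-4C|u|}$. So these differences are tight. Since $\tilde X_t$ lies in a fixed interval with probability at least $\eta$, the variables $X_t$ are tight as $t\to0$. Hence $Q_\infty(\R)=1$.

For every $j$, the variable $X_t$ is the average of $j$ independent copies of $X_{t/j}$. So $Q_\infty$ is infinitely divisible, and its characteristic exponent satisfies $\psi_\infty(u)=j\psi_\infty(u/j)$. By continuity, $\psi_\infty(u)=u\psi_\infty(1)$ for $u>0$. That is, $\psi_\infty(u)=\ii au-c|u|$ with $c\ge0$, as claimed.

\emph{Step 2: $D_k>0$.} Suppose $\KL(P_k,P_{\theta_*,\phi_j})\to0$. Then $\phi_j\to\infty$ by \eqref{eq:D}, and Pinsker's inequality gives $P_k=Q_\infty$. This contradicts Step 1, because $P_k$ has finite positive variance.

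\emph{Step 3: $\KL(P_k,Q_\infty)\ge D_k$.} For a point mass the left side is infinite, so let $Q_\infty$ be Cauchy, with density $p_0$. Since $\operatorname{Re}\psi(v)/|v|\to-c<0$ as $|v|\to\infty$, we have $|e^{t\psi(u/t)}|\le e^{-c|u|/2}$ for $|u|\ge1$ and small $t$. By Fourier inversion, $X_t$ has a density $p_t$, and $p_t\to p_0$ uniformly. We claim that, for some $C$ and all small $t$,
\begin{equation}\label{eq:lower}
p_t(y)\ge e^{-C(1+y^2)}\qquad\text{for all }y\in\R .
\end{equation}

Write $X_t=X'+X''$, where $X'$ and $X''$ are independent copies of $X_{t/2}/2$. These also converge to a Cauchy law. Weak convergence of infinitely divisible laws implies vague convergence of their L\'evy measures away from $0$ \citep[Theorem~8.7]{sato1999}. So there is $b\in(0,1)$ such that, for small $t$, the L\'evy measure of $X'$ gives mass at least $b$ to each of $[1,2]$ and $[-2,-1]$. Hence $X'=S+S'$ in law, where $S$ is compound Poisson with rate $b$ and jumps in $[1,2]$, and $S'$ is independent of $S$. Both $X'$ and $S$ are tight, so $\PP(|S'|\le A)\ge1/2$ for some $A$ that does not depend on $t$.

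Let $y\ge0$. The random walk with the jump law of $S$ first enters $[y,y+2]$ after at most $\lceil y\rceil$ steps. The independent Poisson number of jumps equals this number of steps with probability at least $e^{-b}b^{\lceil y\rceil}/\lceil y\rceil!$. Therefore
\[
\PP(|X'-y|\le A+2)\ge\tfrac12e^{-b}b^{\lceil y\rceil}/\lceil y\rceil!\,.
\]
The density of $X''$ is bounded below on $[-A-2,A+2]$, uniformly for small $t$. This gives \eqref{eq:lower} for $y\ge0$. The case $y<0$ is the same with $[-2,-1]$.

It follows that $|\log(p_0/p_t)|\le C'(1+y^2)$, which is $P_k$-integrable. By \eqref{eq:D} and dominated convergence,
\[
D_k\le\KL(P_k,P_{\theta_*,\phi/t})=\KL(P_k,Q_\infty)+\int\log\frac{p_0}{p_t}\,dP_k\longrightarrow\KL(P_k,Q_\infty).\qedhere
\]
\end{proof}

Call a sample $y_{1:n}$ \emph{accurate for arm $\ell$} if $\sup_{0\le v\le n}|\hat\chi(v)-\chi_{P_\ell}(v)|\le n^{-1/3}$.

\begin{lemma}\label{lem:cand}
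\begin{enumerate}
\item[(a)] In any family, fix an arm $\ell$ and $\phi'\in\Phi$. For all large $n$, every sample $y_{1:n}$ that is accurate for $\ell$ satisfies $P_{\theta_\ell,\phi'}\in\cQ(y_{1:n})$.
\item[(b)] In a tame family, let $\ell$ be optimal, let $k$ be inferior, and let $\kappa<D_k$. There is an integer $I$ such that
\[
\max_{i\le I}\Big\{\int f_i\,dP_k-\log\int e^{f_i}dQ\Big\}>\kappa
\]
whenever $n\ge I$, the sample $y_{1:n}$ is accurate for $\ell$, and $Q\in\cQ(y_{1:n})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $P=P_\ell$ and an accurate sample with $n\ge64$. On $[0,V]$ we have $|\chi/\hat\chi-1|\le n^{-1/6}\le1/2$. So $\psi$ is defined there, and $\psi-\hat\psi$ is the principal logarithm of $\chi/\hat\chi$. Hence $|\psi-\hat\psi|\le2n^{-1/6}$. Both $\psi$ and $\hat\psi$ have nonpositive real part, so
\begin{equation}\label{eq:close}
\sup_{0\le v\le V}\big|e^{t\psi(v)}-e^{t\hat\psi(v)}\big|\le2t\,n^{-1/6}\qquad\text{for all }t>0 .
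\end{equation}
Part (a) follows from \eqref{eq:power} and \eqref{eq:close} with $t=\phi_\ell/\phi'$, which lies in $[1/L_n,L_n]$ for large $n$.

Suppose (b) fails. Then for every $j$ there are an accurate sample of size $n_j\ge j$ and a candidate $Q_j$ for which the maximum over $i\le j$ is at most $\kappa$. Let $t_j$ and $V_j$ be the corresponding quantities in \eqref{eq:cand}. Along a subsequence, $t_j\to t\in[0,\infty]$ and $Q_j\to Q$ weakly on $\Rb$. Put $f_i(\infty)=0$. Up to additive constants, the $f_i$ are dense in $C(\Rb)$. The Donsker--Varadhan formula therefore gives
\begin{equation}\label{eq:dv}
\KL(P_k,Q)=\sup_i\Big\{\int f_i\,dP_k-\log\int e^{f_i}dQ\Big\}\le\kappa<D_k .
\end{equation}
By \eqref{eq:cand} and \eqref{eq:close},
\begin{equation}\label{eq:five}
\sup_{0\le v\le V_j}\big|\chi_{Q_j}(t_jv)-e^{t_j\psi(v)}\big|\le5t_jn_j^{-1/6}\le5L_{n_j}n_j^{-1/6}\min\{1,t_j\}.
\end{equation}
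Also $V_j\ge v_0$ for large $j$, so Lemma~\ref{lem:roots} applies. If $0<t<\infty$, then $Q=P_{\theta_*,\phi_\ell/t}$, and \eqref{eq:dv} contradicts \eqref{eq:D}. If $t=\infty$, then $Q$ is a point mass and $\KL(P_k,Q)=\infty$, again a contradiction.

If $t=0$, then $\Phi=(0,\infty)$ and $P_\ell$ is infinitely divisible. Let $\sigma^2$ be its variance. The L\'evy--Khintchine formula gives $|\chi(v)|\ge e^{-\sigma^2v^2/2}$, which is at least $n^{-1/8}$ for $0\le v\le\sqrt{\log n}/(2\sigma)$. By accuracy, $V_j\ge\sqrt{\log n_j}/(2\sigma)$ for large $j$. Hence $t_jV_j\ge V_j/L_{n_j}\to\infty$. By \eqref{eq:five} and \eqref{eq:levy}, the characteristic functions of $Q_j$ and $X_{t_j}$ then differ by $o(1)$ at every point. Fourier inversion and dominated convergence give $\int f\,dQ_j-\E f(X_{t_j})\to0$ for every smooth compactly supported $f$. So $Q=Q_\infty$, and \eqref{eq:dv} contradicts Lemma~\ref{lem:limit}.
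\end{proof}

We now prove the theorem. Assume that arm $1$ is optimal and that some arm is inferior. Let $n_k(r)$ be the number of observations of arm $k$ after $r$ rounds. Fix $\varepsilon>0$ such that
\[
2\varepsilon<\Delta_\ell\quad\text{and}\quad\varepsilon(\theta_\ell-\theta_*)\le d_\ell/2\qquad\text{for every inferior }\ell .
\]

\medskip\noindent\emph{Step 1: large samples are accurate.}
Let $A_{\ell,n}$ be the event that $Y^{(\ell)}_{1:n}$ is accurate for $\ell$ and $|\bar Y^{(\ell)}_{1:n}-\mu_\ell|\le\varepsilon$. The losses have exponential moments. So, outside an event of exponentially small probability, the condition on the mean holds and $n^{-1}\sum_{j\le n}|Y^{(\ell)}_j|\le\E|Y^{(\ell)}_1|+1$. In that case $\hat\chi-\chi_{P_\ell}$ has a Lipschitz constant that does not depend on $n$. Apply Hoeffding's inequality, with deviation $n^{-1/3}/4$, to its real and imaginary parts at the points $0,1/n,2/n,\ldots,n$. This gives $\PP(A_{\ell,n}^c)=O(n^2e^{-n^{1/3}/32})$.

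Let $\cG_r$ be the intersection of the $A_{\ell,n}$ over all $\ell$ and all $n\ge r/(2K^2)$. Then
\begin{equation}\label{eq:good}
\sum_r\PP(\cG_r^c)\le2K^2\sum_\ell\sum_nn\,\PP(A_{\ell,n}^c)<\infty .
\end{equation}

\medskip\noindent\emph{Step 2: the leader is rarely inferior.}
Let $r$ be large, and suppose that $\cG_r$ holds and $\zeta_r$ is inferior. Then every optimal arm has fewer than $r/K$ observations, since otherwise it would be eligible and have a smaller sample mean. There are at most $K-1$ optimal arms, so more than $r/K$ of the first $r$ rounds contain no optimal arm. Let round $s+1$ be the last of them. Then $s\ge r':=\lceil r/(2K)\rceil$.

The leader is always evaluated. So $\ell=\zeta_s$ is inferior, and arm $1$ was dismissed after round $s$. Moreover $n_\ell(s)\ge r/(2K^2)$, so $A_{\ell,n_\ell(s)}$ holds. By Lemma~\ref{lem:cand}(a), the candidate set contained $Q_\ell:=P_{\theta_\ell,\phi_1}$. Define
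\begin{align*}
E_{\ell,m}&=\big\{\bar Y^{(1)}_{1:m}\ge\mu_\ell-\varepsilon\big\},\\
F_{\ell,m}&=\Big\{\max_{i\le m}\Big[\sum_{j\le m}f_i(Y^{(1)}_j)-m\log\int e^{f_i}dQ_\ell\Big]\ge\beta_{r'}\Big\}.
\end{align*}
For $m=n_1(s)$, the rule \eqref{eq:dismiss} shows that $E_{\ell,m}$ holds, and that either $F_{\ell,m}$ holds or $m\ge q_{r'}\beta_{r'}$.

Now fix $\ell$ and $m$. The laws $P_1$ and $Q_\ell$ have the same dispersion, and $\theta_*<\theta_\ell$. Hence, on $E_{\ell,m}$,
\[
\frac{dP_1^{\otimes m}}{dQ_\ell^{\otimes m}}
=\exp\Big\{\frac m{\phi_1}\big[(\theta_*-\theta_\ell)\bar Y^{(1)}_{1:m}-g(\theta_*)+g(\theta_\ell)\big]\Big\}
\le e^{-m[d_\ell-\varepsilon(\theta_\ell-\theta_*)]/\phi_1}\le e^{-cm},
\]
where $c>0$ is the minimum of $d_\ell/(2\phi_1)$ over inferior $\ell$. Markov's inequality and a union bound over $i$ give $Q_\ell^{\otimes m}(F_{\ell,m})\le me^{-\beta_{r'}}$. Summing over $\ell$ and $m$, and using $q_{r'}\to\infty$, we obtain
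\begin{equation}\label{eq:leader}
\PP(\cG_r,\ \zeta_r\text{ inferior})\le Ke^{-\beta_{r'}}\sum_{m\ge1}me^{-cm}+K\sum_{m\ge q_{r'}\beta_{r'}}e^{-cm}=O\Big(\frac1{r\log^2r}\Big).
\end{equation}
Call round $r+1$ \emph{regular} if $\cG_r$ holds and $\zeta_r$ is optimal. By \eqref{eq:good} and \eqref{eq:leader}, the expected number of rounds that are not regular is finite.

\medskip\noindent\emph{Step 3: evaluations in regular rounds.}
Let $k$ be inferior. The first $N$ evaluations take at most $N$ rounds, so $N_k\le n_k(N)$. Each value $m$ of $n_k$ is followed by an evaluation of arm $k$ at most once.

In a regular round $r+1\le N$ with $n_k(r)=m$, arm $k$ is dismissed if $\bar Y^{(k)}_{1:m}\ge\mu_k-\varepsilon$ and $m\ge q_N\beta_N$. Therefore, in any family,
\[
\E N_k\le q_N\beta_N+\sum_m\PP\big(\bar Y^{(k)}_{1:m}<\mu_k-\varepsilon\big)+O(1)=O(\log N\log\log N).
\]
This proves the last claim of the theorem. In particular, FSS is uniformly good on every family.

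Now let the family be tame, so that $D_k>0$ by Lemma~\ref{lem:limit}. Fix $0<\kappa'<\kappa<D_k$, and take $I$ from Lemma~\ref{lem:cand}(b), large enough for all optimal arms. Let $B_m$ be the event that
\[
\bar Y^{(k)}_{1:m}\ge\mu_k-\varepsilon\qquad\text{and}\qquad
\frac1m\sum_{j\le m}f_i(Y^{(k)}_j)\ge\int f_i\,dP_k-(\kappa-\kappa')\quad\text{for all }i\le I .
\]
The $f_i$ are bounded, so $\sum_m\PP(B_m^c)<\infty$. Consider a regular round $r+1\le N$ with $r\ge KI$ and $n_k(r)=m\ge I$. The leader's sample is accurate and has size at least $I$. On $B_m$, Lemma~\ref{lem:cand}(b) gives $T_k\ge m\kappa'$, so arm $k$ is dismissed if $m\ge\beta_N/\kappa'$. Hence
\[
\E N_k\le\beta_N/\kappa'+O(1).
\]
Letting $\kappa'\uparrow D_k$ gives $\limsup_N\E N_k/\log N\le1/D_k$. The lower bound \eqref{eq:bk} completes the proof.\hfill$\square$

\section*{Proof of Corollary \ref{cor:examples}}

We check tameness. We may assume $\Phi=(0,\infty)$ and use \eqref{eq:levy}. An infinitely divisible law that is supported on a half-line, or that has an atom, has no Gaussian part and satisfies $\int\min\{1,|x|\}\Pi(dx)<\infty$ \citep[Theorems~24.7 and~27.4]{sato1999}. So in cases (i) and (ii) there is $\gamma\in\R$ such that
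\begin{equation}\label{eq:drift}
t\psi(u/t)=\ii\gamma u+\int t\,(e^{\ii ux/t}-1)\,\Pi(dx)\longrightarrow\ii\gamma u\qquad(t\to0).
\end{equation}
Here we used dominated convergence, as the integrand is at most $\min\{|ux|,2t\}$ in modulus. Thus $X_t\to\gamma$ in probability.

In case (iii), the normal laws converge to the point mass at $\infty$. The other two families have $g(\theta)=-\sqrt{1-\theta^2}$ and $g(\theta)=-\log\cos\theta$. The characteristic functions of $P_{0,\phi}$ are $\exp\{(1-\sqrt{1+\phi^2u^2})/\phi\}$ and $(\cosh\phi u)^{-1/\phi}$. Both tend to $e^{-|u|}$.\hfill$\square$

\section*{Proof of Theorem \ref{thm:wild}}

We build the family in stages. Each stage adds a small perturbation that makes $D_2$ nearly zero, and waits until the policy has explored heavily. It then rounds the perturbation to a fine lattice. The policy does not notice the rounding in time, but the rounding keeps $D_2$ positive in the limit.

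Let $X$ be a nonzero symmetric L\'evy process with $g_X(\theta):=\log\E e^{\theta X_1}$ finite on $\R$. It generates a family with $\Theta=\R$, $g=g_X$ and $\Phi=(0,\infty)$, in which $P_{0,1/t}$ is the law of $X_t/t$. Let $\nu(X)$ be the instance $(P_{-1,1},P_{0,1})$. Arm $2$ is inferior, and by \eqref{eq:D} its information number is
\begin{equation}\label{eq:DX}
D(X)=\inf_{t>0}\big\{\KL(X_1,X_t/t)+t\,g_X(1)\big\},
\end{equation}
where variables stand for their laws.

Call a L\'evy process \emph{simple} if it is symmetric, has paths of finite variation, and has all exponential moments. Then $g_X(\theta)=\int(\cosh\theta x-1)\Pi(dx)$. Also $X_t/t\to0$ in probability by \eqref{eq:drift}, so the family of a nonzero simple process is tame.

\medskip\noindent\emph{Step 1: the base process.}
Put $a_m=3^{-m^2}$ for $m\ge0$. Let $G,W^1,W^2,\ldots$ be independent compound Poisson processes. The process $G$ has rate one and standard normal jumps. The process $W^m$ has arrival rate $4\log(m+1)$, and its jumps are uniform on $a_m\mathbb Z\cap(-a_{m-1}/2,a_{m-1}/2)$, with jumps of size zero allowed. Then $B=G+\sum_mW^m$ is simple. We say that $X$ \emph{contains} $B$ if it is the sum of $B$ and an independent symmetric L\'evy process with all exponential moments.

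We claim that in this case $X_1$ has a density $p$ with
\begin{equation}\label{eq:dens}
p(y)\ge c\,e^{-y^2}\ \text{ for some }c>0,\qquad\int p\,|\log p|<\infty .
\end{equation}
Let $J$ be the largest $m$ for which $W^m$ has no arrival in $[0,1]$, with $J=0$ if there is none. The probability of no arrival is $(m+1)^{-4}$, so $\E J^2<\infty$. Condition on all arrival times. The ratios $a_{m-1}/a_m$ are odd integers, so the first jumps of $W^{J+1},W^{J+2},\ldots$ add up to a uniform variable on $[-a_J/2,a_J/2]$. This variable is conditionally independent of the rest of $X_1$. Hence $X_1$ has a conditional density bounded by $1/a_J$. By convexity of $x\log^+x$,
\[
\int p\log^+p\le\E\log(1/a_J)=\E J^2\log3<\infty .
\]
The lower bound in \eqref{eq:dens} comes from the event that $G$ has exactly one jump in $[0,1]$ and $X_1-G_1$ lies in a fixed bounded interval of positive probability. It also bounds the negative part of $\log p$, which proves \eqref{eq:dens}.

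We shall also use the following stability property.
\begin{quote}
(S) If $X$ and all $X^n$ contain $B$, and $g_{X^n}\to g_X$ uniformly on $[-2,2]$, then both arms of $\nu(X^n)$ converge in total variation to those of $\nu(X)$.
\end{quote}
Indeed, each arm is the convolution of a fixed absolutely continuous law, namely a tilt of the law of $B_1$, with the same tilt of the remainder. The moment generating functions of the second factors converge on $[-1,1]$, so these factors converge weakly. Convolution with a fixed density turns weak convergence into convergence in total variation.

\medskip\noindent\emph{Step 2: a small perturbation makes $D$ small.}
Let $X$ be simple and contain $B$. Let $X'$ be an independent copy, and put $U_t=\lambda X'_{t/\lambda}$ for $\lambda>0$. Then $U$ is simple, and $g_U(\theta)=g_X(\lambda\theta)/\lambda\to0$ locally uniformly as $\lambda\to0$. We claim that
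\begin{equation}\label{eq:small}
D(X+U)\to0\qquad(\lambda\to0).
\end{equation}
We have
\[
(X+U)_1=X_1+\lambda X'_{1/\lambda},\qquad(X+U)_\lambda/\lambda=X'_1+X_\lambda/\lambda .
\]
Let $p_\lambda$ and $\tilde p_\lambda$ be the densities of these two variables. In each sum, the first term has density $p$ and the second is independent and tends to $0$ in probability. So $p_\lambda\to p$ and $\tilde p_\lambda\to p$ in $L^1$. By \eqref{eq:dens}, both densities are at least $c'e^{-2y^2}$ for small $\lambda$, with $c'>0$ fixed. Also $\int y^2p_\lambda=(1+\lambda)\int y^2p$.

Jensen's inequality gives $\int p_\lambda\log p_\lambda\le\int p\log p$. Apply Fatou's lemma to the nonnegative functions $p_\lambda(\log\tilde p_\lambda+2y^2-\log c')$, along subsequences that converge almost everywhere. This gives $\liminf\int p_\lambda\log\tilde p_\lambda\ge\int p\log p$. Hence $\KL(p_\lambda,\tilde p_\lambda)\to0$, and \eqref{eq:small} follows from \eqref{eq:DX} with $t=\lambda$.

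\medskip\noindent\emph{Step 3: the induction.}
For a simple process $U$, let $[U]_a$ be obtained by rounding every jump towards zero to a multiple of $a$. It is simple and takes values in $a\mathbb Z$. Its cumulant function is at most $g_U$, and tends to $g_U$ locally uniformly as $a\to0$.

Put $m_0=1$. Suppose that independent simple processes $U^i$ and numbers $\delta_i>0$, $m_i\in\mathbb N$ have been chosen for $1\le i<j$. Let
\[
X=B+\sum_{i<j}U^i,\qquad\eta_j=2^{-j}\min\big(\{1\}\cup\{\delta_i,\ a_{2m_i}^2:1\le i<j\}\big).
\]
We make four choices, in this order.
\begin{enumerate}
\item By Step 2, choose $U$ with $g_U\le\eta_j$ on $[-j-1,j+1]$ and $D(X+U)\le1/(2j)$. Write $g_j=g_{X+U}$.
\item The family of $X+U$ is tame, so $\pi$ is uniformly good on it. By \eqref{eq:bk}, choose a horizon $M_j\ge j+1$ at which $\E N_2\ge j\log M_j$ under $\nu(X+U)$.
\item At a fixed horizon, $\E N_2$ is continuous in the arms with respect to total variation. By (S), choose $\delta_j>0$ with the following property. If $Z$ contains $B$ and $|g_Z-g_j|\le\delta_j$ on $[-2,2]$, then $\E N_2\ge j\log M_j-1$ at horizon $M_j$ under $\nu(Z)$.
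\item Choose $m_j\ge2m_{j-1}$ so large that $U^j:=[U]_{a_{m_j}}$ satisfies $|g_{U^j}-g_U|\le\delta_j/2$ on $[-2,2]$.
\end{enumerate}

Since $\operatorname{Var}U^j_1\le2g_{U^j}(1)\le2\eta_j$, the sum $Z=B+\sum_jU^j$ defines a symmetric L\'evy process. Its cumulant function $g_Z=g_B+\sum_jg_{U^j}$ is finite on $\R$, so $Z$ contains $B$. For every $j$,
\[
|g_Z-g_j|\le\delta_j/2+\sum_{i>j}\eta_i\le\delta_j\qquad\text{on }[-2,2].
\]
By the third choice, $\limsup_NR_N(\pi)/\log N=\infty$ under $\nu(Z)$.

\medskip\noindent\emph{Step 4: $D(Z)>0$.}
Let $S_m$ be the set of points within distance $2^ma_m$ of $a_{m-1}\mathbb Z$. Its Lebesgue measure in any unit interval is at most $2^{m+1}3^{1-2m}$, which is summable. So $S=\limsup_mS_m$ is a null set. Fix $t\le1/4$. We show that $Z_t-G_t\in S$ almost surely.

The blocks of integers $(m_j,2m_j]$, $j\ge1$, are disjoint. For $m$ in the $j$th block, write
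\[
Z_t-G_t=\Big(\sum_{i<m}W^i_t+\sum_{i\le j}U^i_t\Big)+W^m_t+\rho_m,\qquad
\rho_m=\sum_{i>m}W^i_t+\sum_{i>j}U^i_t .
\]
The term in brackets lies in $a_{m-1}\mathbb Z$. The variance of $\sum_{i>j}U^i_t$ is at most $2\sum_{i>j}\eta_i\le a_{2m_j}^2\le a_m^2$. Hence
\[
\E|\rho_m|\le\sum_{i>m}a_{i-1}\log(i+1)+a_m=O(ma_m).
\]
By Markov's inequality and the first Borel--Cantelli lemma, almost surely $|\rho_m|\le2^ma_m$ for all but finitely many $m$ in the blocks.

The events that $W^m$ has no arrival in $[0,t]$ are independent, with probabilities $(m+1)^{-4t}\ge1/(m+1)$. These probabilities add up to at least $1/3$ over each block. By the second Borel--Cantelli lemma, almost surely $W^m_t=0$ for infinitely many $m$ in the blocks. So $Z_t-G_t\in S_m$ infinitely often, as claimed.

Since $\PP(G_t=0)=e^{-t}\ge3/4$, the law of $Z_t/t$ gives mass at least $3/4$ to the null set $S/t$. The law of $Z_1$ has a density and gives it no mass. Hence $\KL(Z_1,Z_t/t)\ge\log4$ for all $t\le1/4$. By \eqref{eq:DX},
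\[
D(Z)\ge\min\{\log4,\ g_Z(1)/4\}>0 .
\]
\hfill$\square$

\end{document}
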